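# On the Price of Secrecy for Multiple Unicast Sessions in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rate lost when unicast sessions over an undirected noiseless network must be hidden from an eavesdropper who taps any $z$ links. The topology and the number of sessions are arbitrary. For equal link capacities, the secure capacity region is shown to coincide, up to a factor that depends only on $z$, with the non-secure capacity region intersected with an explicit polyhedron. The polyhedron comes from a new outer bound, which can be stronger than the cut-set bound by an unbounded factor. If links have unit capacity and every session has min-cut at least $\lambda>2z$, a fraction $1-2z/\lambda$ of every non-secure rate vector is securely achievable, and this fraction is best possible. The schemes need randomness only at the sources, and they reuse the same short keys across many sessions. Schemes that keep the sessions separate can lose a factor logarithmic in the number of sessions.

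## I. Introduction

The price of secrecy is well understood for a single session. With unit-capacity links, min-cut $\lambda$ and $z$ tapped links, Cai and Yeung [1] retain a fraction $1-z/\lambda$ of the rate. Agarwal, Cardone and Fragouli [2] asked what network coding offers when several unicast sessions must be secured together. They solved three erasure networks with two sessions, and found that random packets can usefully serve both sessions even where coding is of no use without secrecy. Their stated goal was the secure capacity of general networks.

We pursue this goal for undirected noiseless networks. The capacity region of these networks is unknown even without an eavesdropper, and neither routing nor the cut bound approximates it within a constant factor [3]–[5]. We therefore ask which of the rate vectors achievable without secrecy remain achievable with it.

We answer this question up to a constant factor when the links have equal capacities and $z$ is fixed. Delete a set $X$ of links, and consider the sessions that are left with at most $z$ link-disjoint paths. We prove that their total secure rate in the original network is at most the capacity of $X$. We then prove that these constraints, taken only over $|X|\le z$, are the only obstruction: every non-secure rate vector that satisfies them is securely achievable after division by a constant. The constant does not depend on the topology or on the number of sessions.

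Our schemes have a key-sharing phase and a message-transmission phase, as in [2]. In the first phase, keys are flooded along forests, each of which may serve many sessions. In the second, the keys are expanded into pads and the padded messages are handed to an arbitrary, possibly nonlinear, non-secure code. The main difficulty is to find forests that avoid every possible set of tapped links often enough. We do this with a VC-dimension bound for link sets modulo cuts.

**Related Work.** Exact secure regions for multiple unicast are known for the networks of [2], for butterfly networks [6], for one source with two destinations [7], and for some separable single-source networks [8]. In directed networks, even one session is hard when capacities are unequal [9] or when relays generate randomness [10]. For undirected networks, Jain [11] and Ando et al. [12] study when a secret symbol can be delivered at all. Parter and Yogev [13] use cycle covers to protect distributed algorithms from a tapped link, and measure the cost in rounds. We know of no earlier constant-factor characterization of the cost of secrecy for arbitrary topologies and sessions.

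Several of our tools have earlier sources. Czap et al. [14] showed that a key need only be as long as what the eavesdropper observes, and our analysis of the pads is a soft-covering argument in the style of [15]. The converse is related to the partition inequalities for interactive communication of Csiszár and Narayan [16]; see [17] for a transcript inequality in non-secure undirected networks. The case of our forest lemma with one tap and spanning trees follows from Jaeger's covering of a 3-edge-connected graph by three cotrees [18], and we use his counting argument.

**Paper Organization.** Section II gives the model and the three theorems. Section III presents the schemes, the converse and comparisons with other strategies. Section IV concludes. Two lemmas are proved in the appendices.

## II. System Model and Main Results

**Notation.** We write $[1:k]$ for $\{1,\dots,k\}$ and $x(A)$ for $\sum_{a\in A}x_a$. For random variables, $W_A=(W_a)_{a\in A}$. Logarithms are binary. A *cut* is the set of links between a set of nodes and its complement. A set of links *connects* a session if it contains a path between the two ends of the session.

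The network is a finite undirected multigraph $G=(V,E)$. Link $e$ is noiseless and has capacity $c_e>0$, shared by its two directions. Session $i\in[1:k]$ has a source $s_i$ and a destination $t_i\ne s_i$. A passive eavesdropper observes all the traffic $Y_Z$ on an unknown set $Z$ of at most $z$ links.

**Definition 1.** In a scheme of length $n$, source $s_i$ holds a uniform message $W_i\in\{0,1\}^{N_i}$, and each node may hold private randomness from a finite alphabet. All these variables are independent. The scheme is a finite sequence of transmissions, each with a prescribed link, direction and length. Each transmitted symbol is a function of what its sender holds and has received. Link $e$ carries at most $nc_e$ bits in total.

A vector $R\ge0$ is *securely achievable* if, for every $\epsilon>0$ and all large $n$, there is a scheme with $N_i\ge n(R_i-\epsilon)$ for all $i$, in which all destinations decode correctly with probability at least $1-\epsilon$, and
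$$I(W_{[1:k]};Y_Z)\le\epsilon\qquad\text{whenever }|Z|\le z.$$
The set of these vectors is $\mathcal C_z$. Thus $\mathcal C_0$ is the ordinary network coding capacity region.

Our converse allows randomness at every node, while our schemes use it only at the sources. All results therefore hold whether or not the relays can generate randomness.

For $X\subseteq E$, define the set of sessions *exposed* by $X$:
$$\Sigma(X)=\{i:\ G-X\text{ has at most }z\text{ link-disjoint }s_i\text{–}t_i\text{ paths}\}.$$

**Theorem 1.** *For arbitrary capacities and every $z\ge0$, each $R\in\mathcal C_z$ satisfies*
$$R(\Sigma(X))\le c(X)\qquad\text{for all }X\subseteq E.\tag{1}$$

The usual secure cut-set bound follows by taking $X$ to be a cut with $z$ of its links removed. Let $\mathcal B_z$ be the set of $R\ge0$ that satisfy (1) for all $X$ with $|X|\le z$, including $X=\emptyset$. The next theorem is our main result.

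**Theorem 2.** *Let $z\ge1$ and $\Gamma_z=6z\,(36z\,2^z)^z$. For every undirected network with equal link capacities and every set of unicast sessions,*
$$\frac1{\Gamma_z}\,(\mathcal C_0\cap\mathcal B_z)\ \subseteq\ \mathcal C_z\ \subseteq\ \mathcal C_0\cap\mathcal B_z.\tag{2}$$
*For unequal capacities, (2) holds with $\rho\Gamma_z$ in place of $\Gamma_z$, where $\rho=\max_e c_e/\min_e c_e$.*

For well-connected sessions, the worst-case price can be found exactly.

**Theorem 3.** *Let $z\ge1$ and let the capacities be arbitrary. Suppose that every session has min-cut at least $\lambda$, and that every set of at most $z$ links has total capacity at most $\zeta<\lambda/2$. Then*
$$\Big(1-\frac{2\zeta}{\lambda}\Big)\,\mathcal C_0\ \subseteq\ \mathcal C_z.\tag{3}$$
*For unit capacities and any integer $\lambda\ge2z$, no factor larger than $1-2z/\lambda$ is valid for all networks whose sessions have min-cut at least $\lambda$.*

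Theorem 2 also gives an approximation by a linear program. Let $\mathcal F$ be the fractional routing region. The multicommodity flow-cut theorem [19], [20] gives $\mathcal F\subseteq\mathcal C_0\subseteq O(\log 2k)\,\mathcal F$. Hence, for fixed $z$ and equal capacities, the polynomial-size linear program describing $\mathcal F\cap\mathcal B_z$ determines $\mathcal C_z$ within a factor $O(\log 2k)$.

## III. Secure Capacity Characterization

The right inclusion in (2) follows from Theorem 1. We first prove the achievability statements, then Theorem 1, and finally the sharpness statement of Theorem 3.

### A. Achievability

We discard the sessions of rate zero throughout.

*1) The two phases.* A scheme is specified by a weight $y_F\ge0$ for each forest $F\subseteq E$.

In the key-sharing phase, each component of $F$ that contains a source receives an independent key of rate slightly above $y_F$. One source in the component draws the key, and the other nodes forward it along $F$. Let $K_i$ be the collection of all keys received by both $s_i$ and $t_i$.

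In the message-transmission phase, $s_i$ forms $U_i=W_i\oplus g_i(K_i)$ for a fixed public function $g_i$. The network delivers $U_1,\dots,U_k$ with a non-secure code, and $t_i$ removes the pad.

The following lemma, proved in Appendix A, says how much key is needed.

**Lemma 4.** *Let $R\in\mathcal C_0$, and suppose that $\sum_{F\ni e}y_F\le\tau c_e$ for every link $e$. Suppose also that, for every nonempty set $A$ of sessions and every $Z$ with $|Z|\le z$,*
$$\sum_{\substack{F:\ F\cap Z=\emptyset,\\ F\text{ connects some }i\in A}}y_F\ \ge\ \min\{R(A),\,c(Z)\}.\tag{4}$$
*Then $R/(1+\tau)\in\mathcal C_z$.*

The right side of (4) never exceeds $c(Z)$, however many sessions $A$ contains. This is the benefit of coding across sessions.

*2) Well-connected sessions.* We use the Steiner forest theorem of [21], [22]. It states that if $x\in\mathbb R_{\ge0}^E$ gives weight at least $1$ to every cut separating some session, then for all lengths $\ell\ge0$ there is a forest connecting all sessions with $\ell(F)\le2\sum_e\ell_ex_e$.

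Take $x=c/\lambda$. By linear programming duality, there is a random forest that connects all sessions and satisfies $\Pr[e\in F]\le2c_e/\lambda$ for every $e$. It avoids any given tapped set with probability at least $1-2\zeta/\lambda$. Thus the weights
$$y_F=\frac{\zeta}{1-2\zeta/\lambda}\,\Pr[F]$$
satisfy the hypotheses of Lemma 4 with $\tau=2\zeta/(\lambda-2\zeta)$. This proves (3).

*3) Arbitrary sessions.* With unit capacities, the union bound just used gives nothing for sessions whose min-cut lies between $z+1$ and $2z$. We replace it by the following lemma, proved in Appendix B.

Given a set $\mathcal I$ of sessions, call $S\subseteq E$ *safe* if $E\setminus S$ connects every session in $\mathcal I$. Call a family $\mathcal Z$ of link sets *pairwise safe* if $Z\cup Z'$ is safe for all $Z,Z'\in\mathcal Z$, including $Z=Z'$.

**Lemma 5.** *Let $\mathcal Z$ be a nonempty pairwise safe family of sets of at most $z$ links, and put $\beta=18z\,2^z$. There is a random forest $F$ that always connects every session in $\mathcal I$ and satisfies $\Pr[F\cap Z=\emptyset]\ge\beta^{-z}$ for every $Z\in\mathcal Z$.*

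We now prove the left inclusion in (2). Scale the capacities so that $\max_ec_e=1$, and let $R\in\mathcal C_0\cap\mathcal B_z$. By (1) with $X=\emptyset$, every session has $z+1$ link-disjoint paths. By (1) with $X=Z$,
$$R(\Sigma(Z))\le z\qquad\text{whenever }|Z|\le z.\tag{5}$$

Draw a forest as follows.

1. Put each session $i$ in $\mathcal I$ independently, with probability $1-\exp(-R_i/z)$.
2. For each $i$, independently choose $J_i$ uniformly among the link sets whose odd-degree nodes are exactly $s_i$ and $t_i$. Every such set connects session $i$.
3. Let $\mathcal Z$ consist of the sets $Z$ with $|Z|\le z$ such that $J_i\cap Z=\emptyset$ for all $i\in\mathcal I\cap\Sigma(Z)$. Draw $F$ from Lemma 5.

The last step is legitimate. The family $\mathcal Z$ contains the empty set. If $Z,Z'\in\mathcal Z$ and $Z\cup Z'$ separated a session $i\in\mathcal I$, then $i$ would lie in both $\Sigma(Z)$ and $\Sigma(Z')$. The set $J_i$ would then avoid $Z\cup Z'$ and connect $i$, a contradiction. So $\mathcal Z$ is pairwise safe.

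Fix $A$ and $Z$ as in (4). For $i\in A$, let $\mathcal E_i$ be the event that $i$ is the smallest member of $\mathcal I\cap A$ and that $\mathcal I$ contains no member of $\Sigma(Z)\setminus\{i\}$. These events are disjoint. By independence and (5),
$$\sum_{i\in A}\Pr[\mathcal E_i]\ \ge\ \exp(-1)\big(1-\exp(-R(A)/z)\big)\ \ge\ \frac{\min\{R(A),z\}}{5z}.$$

The set $J_i\cap Z$ is uniform on an affine subspace of $\mathbb F_2^Z$. This subspace contains $0$, because some $s_i$–$t_i$ path avoids $Z$. Hence, given $\mathcal E_i$, we have $Z\in\mathcal Z$ with probability at least $2^{-z}$. Lemma 5 now gives
$$\Pr[F\cap Z=\emptyset\text{ and }F\text{ connects some }i\in A]\ \ge\ \frac{\min\{R(A),z\}}{5z(2\beta)^z}.$$

Since $c(Z)\le z$, the weights $y_F=5z(2\beta)^z\Pr[F]$ satisfy (4). Since $c_e\ge1/\rho$, we may take $\tau=5z(2\beta)^z\rho$. Then $1+\tau\le\rho\Gamma_z$, and Lemma 4 proves the inclusion. ∎

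### B. Converse

We prove Theorem 1 in three steps. Fix $X$ and a scheme as in Definition 1.

**Step 1: a tree of tappable cuts.** Take a Gomory–Hu tree [23] of $G-X$, giving each link weight one. This is a tree on $V$ with two properties. The weight of each tree edge is the number of links of $G-X$ between its two sides. The minimum weight on the tree path between two nodes is their maximum number of link-disjoint paths in $G-X$.

Contract the tree edges of weight greater than $z$. The result is a tree whose vertices are parts $P_1,\dots,P_p$ of $V$. The sessions with ends in different parts are exactly those in $\Sigma(X)$. For a remaining tree edge $f$, let $B_f$ be the traffic on the links of $G-X$ between its two sides. There are at most $z$ such links, so
$$I(W_{[1:k]};B_f)\le\epsilon.\tag{6}$$

Let $\Omega_j$ denote the messages and randomness originating in $P_j$. Let $T_j$ consist of $\Omega_j$, the symbols entering $P_j$ over links of $X$, and $B_f$ for every tree edge $f$ at $P_j$. Then $T_j$ contains every symbol entering $P_j$. In particular, it determines the outputs of the destinations in $P_j$.

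**Step 2: an upper bound on the entropies.** We claim that
$$\sum_jH(T_j)\le\sum_jH(\Omega_j)+\sum_fH(B_f)+nc(X).\tag{7}$$
Expand each $H(T_j\mid\Omega_j)$ by the chain rule, taking the distinct symbols in order of transmission. A symbol sent from $P_j$ contributes zero, since it is a function of $\Omega_j$ and of earlier symbols entering $P_j$. The symbols arriving over $X$ contribute at most $nc(X)$ in total over all $j$.

Any other symbol of $T_j$ is sent on a link of $G-X$. The tree path from its sender's part to its receiver's part enters $P_j$ through a unique tree edge $f$, and the symbol belongs to $B_f$. Bound its contribution by its entropy given the earlier symbols of $B_f$, which also belong to $T_j$.

For each $f$, each symbol of $B_f$ is charged to $f$ exactly once, namely at the end of $f$ farther from the sender. These charges add up to $H(B_f)$, which proves (7).

**Step 3: a lower bound from secrecy.** Number the parts so that each $P_j$ with $j\ge2$ is joined to an earlier part by a tree edge $f_j$. Let $A_j$ be the set of sessions with one end in $P_j$ and the other in an earlier part. The sets $A_j$ partition $\Sigma(X)$.

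The $\Omega_j$ are independent and together determine all symbols. Therefore
$$\sum_jH(T_j)-\sum_jH(\Omega_j)=\sum_{j\ge2}I(T_j;T_{[1:j-1]}).\tag{8}$$

Put $M_j=(B_{f_j},W_{A_j})$. Each of $T_j$ and $T_{[1:j-1]}$ contains $B_{f_j}$ and determines $W_{A_j}$ with error probability at most $\epsilon$. Fano's inequality and (6) give
$$\begin{aligned}I(T_j;T_{[1:j-1]})&\ge H(M_j)-H(M_j\mid T_j)-H(M_j\mid T_{[1:j-1]})\\&\ge H(B_{f_j})+(1-2\epsilon)N(A_j)-2-\epsilon.\end{aligned}$$

Substitute this in (8) and compare with (7). The terms $H(B_f)$ cancel, leaving
$$(1-2\epsilon)\,N(\Sigma(X))\le nc(X)+p(2+\epsilon).$$
Dividing by $n$, and letting $n\to\infty$ and then $\epsilon\to0$, proves (1). ∎

### C. Comparisons

In the following examples, all links have unit capacity and there is one session between the two ends of each link. Without secrecy, direct transmission achieves rate $1$ for every session. This is sum-rate optimal, by (1) with $z=0$ and $X=E$.

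*1) Sharpness of Theorem 3.* Let $\lambda\ge2z$, and place an even number $p\ge4$ of nodes on a ring. Join neighbors by bundles of $\lfloor\lambda/2\rfloor$ parallel links. If $\lambda$ is odd, also join each antipodal pair by one link. The network has $\lambda p/2$ links and is $\lambda$-edge-connected.

Choose $X$ so that $G-X$ consists of $z$ links from each of $p-1$ bundles. Every session is exposed, so the secure sum-rate is at most $\lambda p/2-z(p-1)$. The secure common rate is therefore at most
$$1-\frac{2z}{\lambda}\Big(1-\frac1p\Big).$$
Letting $p\to\infty$ completes the proof of Theorem 3. ∎

For $\lambda=2z+1$, no set of at most $z$ links exposes any session. Thus the factor in (2) cannot be smaller than $2z+1$.

*2) The cut-set bound.* Take $\lambda=2z$ in the same ring. The vector with all rates $1/2$ lies in $\mathcal C_0$ and satisfies every secure cut-set bound. Its sum is $zp/2$, whereas (1) limits the secure sum-rate to $z$. Hence Theorem 2 would be false with the cut-set bounds in place of $\mathcal B_z$.

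*3) Link sharing.* Let $z=1$ and let $G$ be connected. The secure sum capacity is exactly $|E|-|V|+1$. To achieve it, flood one key along a spanning tree and use that key as the pad on every other link. For the converse, let $X$ be the complement of the tree.

Compare this with link sharing, in which each link is divided among the sessions and each session runs its own independent scheme. Let $G$ have girth $g$, and consider session $i$ on link $e$. For $r=0,\dots,g-2$, let $X_r$ be the set of links of $G-e$ leaving the ball of radius $r$ around $s_i$ in $G-e$. These sets are disjoint, and each exposes session $i$.

By Theorem 1, applied to this session alone, it must own capacity at least $R_i$ in each $X_r$. The link-sharing sum-rate is thus at most $|E|/(g-1)$. On connected cubic graphs of logarithmic girth [24], coding across sessions gains a factor of at least $(g-1)/3=\Omega(\log k)$. The benefit observed in [2] is therefore unbounded in general networks, and link sharing cannot achieve (2).

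## IV. Conclusions

In undirected noiseless networks with equal capacities, secrecy against a fixed number of taps imposes the constraints (1) and otherwise costs only a constant factor. With unit capacities and min-cuts at least $\lambda>2z$, the worst-case fraction of the rate that is retained is exactly $1-2z/\lambda$. Both results rely on sharing keys across sessions.

The best constant in Theorem 2 lies between $2z+1$ and $2^{O(z^2)}$, and we do not know whether its dependence on the capacity ratio can be removed. Our theorems do not characterize directed networks or networks in which the eavesdropper suffers erasures, so they do not contain the exact regions of [2].

## Appendix A: Proof of Lemma 4

Fix $0<\epsilon<\min_iR_i$. For large $n$, take a non-secure scheme for $R$ with error probability at most $\epsilon$. By fixing its randomness and surplus message bits at their best values, we may assume that it is deterministic and that $n(R_i-\epsilon)\le N_i\le nR_i$.

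Give each key of forest $F$ a length of $\lceil(1+\epsilon)ny_F\rceil$ bits. The two phases together put at most $nc_e(1+(1+\epsilon)\tau)+O(1)$ bits on link $e$. For any functions $g_i$, the vector $U=U_{[1:k]}$ is uniform, so the error probability is unchanged. It remains to choose the $g_i$ so that the leakage tends to zero.

Choose all values of all the $g_i$ independently and uniformly. Fix a nonempty tapped set $Z$. Reveal to the eavesdropper all keys of all forests that meet $Z$, and call the other keys *hidden*. Her remaining observation is a function $\varphi(U)$ with at most $2^{nc(Z)}$ values.

Let $q$ be the law of $\varphi(U)$ for uniform $U$. Fix the messages and the revealed keys, and let $p_g$ be the law of $\varphi(U)$ over the hidden keys. We bound the average over $g$ of $\sum_a p_g(a)^2/q(a)$, where $a$ ranges over the support of $q$.

Draw two independent copies of the hidden keys, and let $A$ be the set of sessions for which the two values of $K_i$ agree. By (4), any given nonempty $A$ occurs with probability at most $2^{-(1+\epsilon)n\mu_A}$, where
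$$\mu_A=\min\{R(A),c(Z)\}>0.$$
Given the two copies, and over the choice of $g$, the two resulting vectors $U$ are uniform, equal on $A$, and independent elsewhere. Hence
$$\mathbb E_g\sum_a\frac{p_g(a)^2}{q(a)}=\sum_A\Pr[A]\sum_{u_A,\,a}P(u_A\mid a)\,P(a\mid u_A),$$
where $P$ denotes the joint law of a uniform $U$ and $\varphi(U)$.

The inner sum equals $1$ for $A=\emptyset$. In general, bounding either factor by $1$ shows that it is at most the number of values of $u_A$, and also at most the number of values of $a$. It is therefore at most $2^{n\mu_A}$. By Jensen's inequality,
$$\mathbb E_g\,D(p_g\Vert q)\le\log\Big(1+\sum_{A\ne\emptyset}2^{-\epsilon n\mu_A}\Big),$$
which tends to zero.

The revealed keys are independent of the messages. So $I(W_{[1:k]};Y_Z)$ is at most the average of $D(p_g\Vert q)$ over the messages and revealed keys. Summing over the finitely many sets $Z$ shows that one choice of $g$ makes all leakages smaller than $\epsilon$ for large $n$. Since $\epsilon$ was arbitrary, $R/(1+\tau)\in\mathcal C_z$. ∎

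## Appendix B: Proof of Lemma 5

Identify link sets with vectors in $\mathbb F_2^E$. The cuts form a subspace. Let $\mathsf H(G)$ be the quotient by this subspace, and write $[S]$ for the class of $S$. A *link class* is a class $[e]$ of a single link.

**Lemma 6.** *Let $Q\subseteq\mathsf H(G)$ consist of classes of sets of at most $z$ links. Then at most $18z|Q|$ unordered pairs of distinct members of $Q$ have a link class as their sum.*

*Proof.* We first show that
$$\text{any $r$ distinct nonzero link classes span dimension at least }r/3.\tag{9}$$
Choose one link from each class and contract all other links. The cuts of the contracted graph are the cuts of $G$ contained in the chosen set. None has size one or two, since the classes are nonzero and distinct. So at most $2r/3$ nodes of the contracted graph meet a non-loop link. The cuts around these nodes span its cut space, which thus has dimension at most $2r/3$. This proves (9).

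Weight each nonzero link class by the number of pairs in $Q$ having that sum. Choose a basis $L$ of $\mathsf H(G)$ greedily from the link classes, in order of decreasing weight. By (9), $L$ contains at least one third of every initial segment of this order. It therefore carries at least one third of the total weight.

In the coordinates given by $L$, the set $Q$ lies in the hypercube $\{0,1\}^L$. The pairs with sum in $L$ are the hypercube edges inside $Q$. A theorem of Haussler, Littlestone and Warmuth [25] bounds the number of these edges by $m|Q|$, where $m$ is the VC-dimension of $Q$. That is, $m$ is the largest size of a set $L'\subseteq L$ such that $Q$ projects onto all of $\{0,1\}^{L'}$. It suffices to show that $m<6z$.

Projection to $L'$ is the quotient by the span of $L\setminus L'$. This quotient is $\mathsf H(G')$, where $G'$ is obtained by deleting one link of each class in $L\setminus L'$. It has dimension $m$, so by (9) it has at most $3m$ nonzero link classes. Each member of $Q$ projects to a sum of at most $z$ of them. If $m\ge6z$, it follows that
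$$2^m\le\sum_{j=0}^z\binom{3m}{j}\le\Big(\frac{9m}{z}\Big)^z.$$
This is impossible, because $2^x>9x$ for $x\ge6$. ∎

*Proof of Lemma 5.* We prove that, for all weights $\nu(Z)\ge0$ on $\mathcal Z$, some forest $F$ connects all sessions in $\mathcal I$ and satisfies
$$\sum_{Z:\ Z\cap F=\emptyset}\nu(Z)\ \ge\ \sum_Z\omega(Z),\qquad\text{where }\omega(Z)=\nu(Z)\beta^{-|Z|}.\tag{10}$$
The lemma then follows from the minimax theorem. We allow repeated members in $\mathcal Z$ and use induction on $|E|$. If all members of $\mathcal Z$ are empty, any maximal forest of $G$ works. Assume otherwise.

**Step 1: signatures.** Fix a path $\pi_i$ for each session $i\in\mathcal I$, and define the linear map
$$\chi(S)=\big(|S\cap\pi_i|\bmod2\big)_{i\in\mathcal I}.$$
A cut separates session $i$ exactly when it meets $\pi_i$ an odd number of times. So a set is safe exactly when $\chi$ vanishes on all cuts contained in it.

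Say that $Z$ *spans* $u$ if $u=[S]$ for some $S\subseteq Z$. Let $Q$ be the set of classes spanned by members of $\mathcal Z$. If $S\subseteq Z$ and $S'\subseteq Z'$ have the same class, then $S+S'$ is a cut inside the safe set $Z\cup Z'$, so $\chi(S)=\chi(S')$. We may thus write $\chi(u)$ for this common value when $u\in Q$. In particular, $\chi(0)=0$.

Let $w(u)$ be the total $\omega$-weight of the members of $\mathcal Z$ that span $u$.

**Step 2: deleting one class.** For each class $d$ of a link in $\bigcup\mathcal Z$, possibly $d=0$, let $D_d$ be the set of links in $\bigcup\mathcal Z$ of class $d$. Call a pair $u,u'\in Q$ *$d$-bad* if
$$u+u'=d\qquad\text{and}\qquad\chi(u)+\chi(u')\ne\chi(d).$$
The members of a bad pair are distinct and nonzero. For each $d$-bad pair, select a member with the smaller value of $w$, and discard all sets $Z$ that span it. Let $\mathcal Z_d$ be the remaining family. It has two properties.

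(i) *No set meeting $D_d$ is discarded.* Suppose that $e\in Z\cap D_d$ and that $Z$ spans $u=[S]$, with $S\subseteq Z$. Then $S+\{e\}\subseteq Z$ has class $u+d$ and signature $\chi(u)+\chi(d)$. So $u$ lies in no $d$-bad pair.

(ii) *For $Z,Z'\in\mathcal Z_d$, the set $Z\cup Z'\cup D_d$ is safe.* Write any cut inside it as a disjoint union of $S\subseteq Z$, $S'\subseteq Z'$ and $S''\subseteq D_d$. If $|S''|$ is even, then $[S]=[S']$ and $\chi(S'')=0$, so the cut has signature zero. If $|S''|$ is odd, then $[S]+[S']=d$ and $\chi(S'')=\chi(d)$. The pair $[S],[S']$ is not $d$-bad, since both $Z$ and $Z'$ were kept. Again the signature is zero.

By (i), $\mathcal Z_d$ is nonempty. By (ii), the sets $Z\setminus D_d$ with $Z\in\mathcal Z_d$ are pairwise safe in $G-D_d$, which has fewer links.

Let $a_d$ be the $\omega$-weight of the sets meeting $D_d$, and let $b_d$ be the $\omega$-weight of the discarded sets. Induction gives a forest $F\subseteq E\setminus D_d$, connecting all sessions in $\mathcal I$, for which the left side of (10) is at least
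$$\sum_{Z\in\mathcal Z_d}\nu(Z)\beta^{-|Z\setminus D_d|}\ \ge\ \sum_Z\omega(Z)-b_d+(\beta-1)a_d.\tag{11}$$

**Step 3: choosing the class.** Let $\omega_+$ be the total $\omega$-weight of the nonempty members of $\mathcal Z$. Then $\sum_da_d\ge\omega_+$.

Apply Lemma 6 to $\{u\in Q\setminus\{0\}:w(u)>t\}$ and integrate over $t\ge0$. A bad pair determines its $d$, and each $Z$ spans at most $2^z-1$ nonzero classes. Hence
$$\sum_db_d\le\sum_{\text{bad }\{u,u'\}}\min\{w(u),w(u')\}\le18z\sum_{u\ne0}w(u)\le18z(2^z-1)\,\omega_+.$$
The last quantity is at most $(\beta-1)\omega_+$. So $b_d\le(\beta-1)a_d$ for some $d$. For this $d$, (11) proves (10). ∎
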